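# Sharp Residual Exponents for a Steepest-Descent Resolvent Method with Slowly Convergent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vu Thi Ngoc proved that a hybrid steepest-descent method converges strongly to a common zero of $N$ maximal monotone operators, with no condition on the variation of its relaxation and resolvent parameters. We determine how much speed this freedom costs when $N\ge2$ and the parameters stay in a fixed compact box and converge at the rate $k^{-p}$. For suitably scaled step sizes of order $k^{-s}$, $0<s\le1$, we find the worst-case residual of the $n$-th iterate up to logarithmic factors. The best exponent is $\min\{1/2,2p/3\}$, and no admissible prescribed step sizes improve it. Thus the rate $n^{-1/2}$ of constant parameters survives for $p>3/4$ and is lost for $p<3/4$. For linear operators and the Halpern form of the method, the best exponent is $\min\{1/2,p\}$. The examples are finite-dimensional and depend on $n$.

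**Keywords:** Common zeros, maximal monotone operators, hybrid steepest descent, asymptotic regularity, lower bounds.

## 1. Introduction

Let $A_1,\dots,A_N$, $N\ge2$, be maximal monotone operators on a real Hilbert space $\mathcal H$, with resolvents $J^{A_i}_\beta=(I+\beta A_i)^{-1}$. Suppose that $\mathcal C=\bigcap_i\operatorname{Zer}(A_i)$ is nonempty. This set consists of the zeros of the residual
$$r(x)=\max_i\|x-J_1^{A_i}x\|.$$
For an $\eta$-strongly monotone and $L$-Lipschitz operator $F$ on $\mathcal H$, let $x^*$ be the unique solution of
$$x^*\in\mathcal C,\qquad \langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in\mathcal C.\tag{VIP}$$

Building on Yamada's method [2], Vu Thi Ngoc [1] studied the iteration
$$x_{k+1}=(I-\alpha_k\mu F)T_{\lambda_k}x_k,\qquad 0<\mu<2\eta/L^2.\tag{1}$$
Here $\lambda=(\gamma^1,\dots,\gamma^N,\beta^1,\dots,\beta^N)$ and $T_\lambda x=z^N$, where
$$z^0=x,\qquad z^i=(1-\gamma^i)z^{i-1}+\gamma^iJ^{A_i}_{\beta^i}z^{i-1}.\tag{2}$$
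The step sizes satisfy

(C1) $\quad\alpha_k\in(0,1)$, $\ \alpha_k\to0$, $\ \sum_k\alpha_k=\infty$.

The theorem of [1] gives $x_k\to x^*$ whenever $\gamma_k^i\in[a,b]\subset(0,1)$ and the $\beta_k^i$ are bounded away from zero. It gives no rate. To display its generality, the experiments in [1] use parameters that converge but have infinite total variation.

We ask what rate is possible for such parameters. Fix $0<a<b<1\le\bar\beta$ and put $\Lambda=[a,b]^N\times[1,\bar\beta]^N$. The lower bound $1$ is a normalization of the operators. For $p>0$, we assume

(P) $\quad\lambda_k\in\Lambda$ and $|\lambda_k-\lambda|_\infty\le(k+1)^{-p}$ for some $\lambda\in\Lambda$ and all $k\ge0$.

The closest rate estimates are the following. For a fixed nonexpansive map $T$, Sabach and Shtern [3] obtained $\|x_n-Tx_n\|=O(1/n)$ for the viscosity iteration. For $T=T_\lambda$, this yields $r(x_n)=O(n^{-1/2})$. Cheval and Leuştean [4] extended the $O(1/n)$ bound to one resolvent with a parameter whose increments have order $k^{-2}$. Bravo, Cominetti and Pavez-Signé [5] treated Krasnosel'skii–Mann iterations with errors $O(k^{-p})$, $1/2\le p<1$. Under a boundedness assumption, they obtained $\|x_n-Tx_n\|=O(n^{1/2-p})$. For inexact Halpern iterations see [6], and for metastability of related methods see [7, 8].

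Treating $T_{\lambda_k}x_k-T_\lambda x_k$ as an arbitrary error of size $k^{-p}$ gives $r(x_n)=O(n^{-s/2}+n^{s-p})$ for suitably scaled steps of order $k^{-s}$. The resulting exponent is at most $\min\{1/2,p/3\}$. We prove that the best exponent is $\min\{1/2,2p/3\}$, with a lower bound that covers every sequence satisfying (C1).

Two further effects appear. For $p<3/4$, the customary steps of order $1/k$ are suboptimal. For linear operators and $Fx=\eta(x-u)$, the exponent obtained with those steps jumps from $1/4$ to $1/2$ as $p$ crosses $1/2$.

Section 2 collects the lemmas. Section 3 states and proves the theorems, and Section 4 evaluates the exponents in some examples.

## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $N,\Lambda,\eta,L,\mu,p$ and the step size sequence, but not on the space, the operators or the iteration index. Put $\tau=1-\sqrt{1-\mu(2\eta-\mu L^2)}$. Then $0<\tau\le\mu\eta<2$.

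**Lemma 1.** *For $\alpha\in(0,1)$, the map $I-\alpha\mu F$ is Lipschitz with constant $1-\alpha\tau$.*

(see [2])

In the notation of (2), put $D_\lambda x=(z^0-z^1,\dots,z^{N-1}-z^N)\in\mathcal H^N$.

**Lemma 2.** *Let $\lambda,\lambda'\in\Lambda$, $T=T_\lambda$ and $D=D_\lambda$. Then*

(i) $\|Tx-Ty\|^2\le\|x-y\|^2-\|Dx-Dy\|^2$;

(ii) $\|Dx-Dy\|^2\le2\|x-y\|\,\|(x-Tx)-(y-Ty)\|$;

(iii) $c\,r(x)\le\|Dx\|\le C\,r(x)$ *and* $\|T_{\lambda'}x-Tx\|\le C|\lambda'-\lambda|_\infty r(x)$.

*Proof.* Each factor $V_i=(1-\gamma^i)I+\gamma^iJ^{A_i}_{\beta^i}$ is firmly nonexpansive. Adding the corresponding inequalities gives (i), and expanding the square in (i) gives (ii).

The resolvent identity implies
$$\|J_{\beta'}x-J_\beta x\|\le|1-\beta'/\beta|\,\|x-J_\beta x\|.$$
Hence $\|x-V_ix\|\asymp\|x-J_1^{A_i}x\|$. Since $I-V_i$ is nonexpansive, the numbers $\|x-V_ix\|$ and $\|z^{i-1}-z^i\|$ differ by at most $\sum_{j<i}\|z^{j-1}-z^j\|$. Induction on $i$ gives the first part of (iii). The displayed inequality also shows that replacing $\lambda$ by $\lambda'$ in $V_i$ moves $V_iz^{i-1}$ by at most $C|\lambda'-\lambda|_\infty\|z^{i-1}-z^i\|$. Telescoping gives the second part. ∎

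**Lemma 3.** *Let $0<s\le1$, $q\le s+1$, $k_0^s>2$ and $\bar k=k+k_0$. If $u_k\ge0$ and $u_{k+1}\le(1-2\bar k^{-s})u_k+B\bar k^{-q}$ for $k\ge k_1$, then $u_k\le B'\bar k^{s-q}$ for $k\ge k_1$. Here $B'\ge B$ is any number for which this holds at $k_1$.*

(compare [9] and [3])

*Proof.* By induction, $u_{k+1}\le B'\bar k^{s-q}(1-1/\bar k)\le B'(\bar k+1)^{s-q}$. ∎

The next lemma is a form of the hybrid proximal extragradient estimate of Solodov and Svaiter [10].

**Lemma 4.** *Let $A_1,A_2:\mathcal H\to\mathcal H$ be maximal monotone, and let $T$ be given by (2) with $N=2$, $\beta^i=1$ and $\gamma^i\in(0,1)$. For all $x,y,\zeta^1,\zeta^2$,*
$$\|Tx-(y-\gamma^1A_1\zeta^1-\gamma^2A_2\zeta^2)\|^2\le\|x-y\|^2+\|q^1\|^2+\|q^2\|^2,$$
*where $q^1=\zeta^1+A_1\zeta^1-y$ and $q^2=\zeta^2+A_2\zeta^2+\gamma^1A_1\zeta^1-y$.*

*Proof.* Consider one factor, and put $q=\zeta+A\zeta-y$ and $g=x-J_1^Ax-A\zeta$. Firm nonexpansiveness of $I-J_1^A$ gives $\langle g,x-y-q\rangle\ge\|g\|^2$. Thus
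$$\|x-y-\gamma g\|^2\le\|x-y\|^2-\gamma\|g\|^2-2\gamma\langle g,q\rangle\le\|x-y\|^2+\|q\|^2.$$
Apply this twice. ∎

We accumulate these estimates by the following rule for nonnegative numbers, which follows by induction:
$$u_{k+1}\le(u_k^2+q_k)^{1/2}+g_k\quad\Longrightarrow\quad u_n\le u_t+\Big(\sum_{k=t}^{n-1}q_k\Big)^{1/2}+\sum_{k=t}^{n-1}g_k.\tag{3}$$

The next construction uses the matched filter principle [11]: a system is driven by its own impulse response, reversed in time. Given integers $w\ge2$ and $d\ge1$ and a number $\delta>0$, put
$$\rho=\pi/w,\qquad P=2^{d+1}w,\qquad\Gamma=P\delta\rho,\qquad h=\Gamma/(16d^2).\tag{4}$$
On $Z=\mathbb C^d$, regarded as a real space, let $\Omega=\operatorname{diag}(\mathrm i\rho2^{-j})_{j=0}^{d-1}$ and $\xi=d^{-1/2}(1,\dots,1)$. In a larger Euclidean space, extend $\Omega$ by zero on $Z^\perp$. Write
$$f(l)=\langle\xi,e^{l\Omega}\xi\rangle=\frac1d\sum_{j=0}^{d-1}\cos(\rho2^{-j}l).$$

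**Lemma 5.** *Let $v_0=0$ and $v_{l+1}=e^\Omega v_l+\delta\rho f(P-1-l)\xi+\varepsilon_l$ for $0\le l<P$, where $\sum_l\|\varepsilon_l\|\le h/2$. Then $\langle\xi,v_P-v_l\rangle\ge-h$ for all $l\le P$, and $\langle\xi,v_P-v_l\rangle\ge h$ for $l\le P-w$.*

*Proof.* The errors move each $v_l$ by at most $h/2$. It therefore suffices to prove the lower bounds $0$ and $2h$ when they vanish. Let $\tilde f=f\mathbf 1_{[0,P)}$ and $m=P-l$. Then $\langle\xi,v_l\rangle=\delta\rho\sum_{i\in\mathbb Z}\tilde f(i)\tilde f(i-m)$, so
$$\langle\xi,v_P-v_l\rangle=\frac{\delta\rho}2\sum_{i\in\mathbb Z}\big(\tilde f(i)-\tilde f(i-m)\big)^2\ge0.$$
The function $f$ has period $P/2$, and distinct frequencies are orthogonal over a period.

If $m\ge P/4$, the indices with $0\le i<P/4$ or $3P/4\le i-m<P$ contribute the sum of $f^2$ over a period, which is $P/(4d)$.

If $w\le m<P/4$, the indices $m\le i<m+P/2$ contribute
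$$\frac P{2d^2}\sum_j\big(1-\cos(\rho2^{-j}m)\big)\ge\frac P{2d^2},$$
because one of the angles lies in $(\pi/2,\pi]$. In both cases the lower bound $2h$ follows. ∎

**Lemma 6.** *Let $\sigma_k\in(0,2)$ tend to zero. Define $M_0=0$ and $M_{k+1}=|1-\sigma_k|(M_k+1)$. Then $M_k\le k$ and $M_k\to\infty$. Moreover, for infinitely many $t$,*
$$\sum_{k=t}^{t+j-1}\sigma_k\le j/M_t\qquad\text{for all }j\ge1.$$

*Proof.* The first two claims follow from $M_k=\sum_{j<k}\prod_{i=j}^{k-1}|1-\sigma_i|$. Hence there are infinitely many $t$ such that $M_k\ge M_t>0$ and $\sigma_k<1$ for all $k\ge t$. For these $k$,
$$\sigma_k\le-\ln(1-\sigma_k)\le\ln M_k-\ln M_{k+1}+1/M_t.$$
Sum over $k$. ∎

## 3. Main Results

We analyze the method of [1] under condition (P).

**Algorithm 1** ([1]).

*Step 0.* Fix $\mu\in(0,2\eta/L^2)$, step sizes satisfying (C1), parameters satisfying (P), and $x_0\in\mathcal H$.

*Step 1.* Given $x_k$, evaluate $T_kx_k:=T_{\lambda_k}x_k$ by (2).

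*Step 2.* Obtain $x_{k+1}$ from (1), and return to Step 1.

Fix $N,\Lambda,\eta,L,\mu,p$ and $\{\alpha_k\}$. Let $E_n$ be the supremum of $r(x_n)$ over all spaces, operators, initial points and parameter sequences satisfying (P), under the normalization
$$R:=\max\{\|x_0-x^*\|,\ \mu\|Fx^*\|/\tau\}\le1.$$
By scaling, $r(x_n)\le RE_n$ for arbitrary data. Let $E_n^{\rm lin}$ be the same supremum, restricted to operators $A_i$ with linear graphs and to $Fx=\eta(x-u)$ with $u\in\mathcal H$.

The first theorem concerns the step sizes
$$\alpha_k=\frac{\kappa}{\tau(k+k_0)^s},\qquad 0<s\le1,\quad\kappa\ge2,\quad k_0^s>\kappa/\tau.\tag{5}$$

**Theorem 1.** *Let $N\ge2$ and $p>0$, and assume (5). Put*
$$\phi=\min\Big\{\frac s2,\ \max\Big\{\frac p2,\ p-\frac s4\Big\}\Big\}.$$
*The following bounds hold for all sufficiently large $n$.*

(i) $c\,n^{-\phi}(\ln n)^{-16}\le E_n\le C\,n^{-\phi}\ln n$. *If $p>3s/4$, then $E_n\asymp n^{-s/2}$.*

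(ii) *If $p>s/2$, then $E_n^{\rm lin}\asymp n^{-s/2}$. This also holds for $p=s/2$ if $\kappa$ exceeds a constant depending only on $N$ and $a$.*

(iii) *If $p<s/2$, then $c\,n^{-p/2}(\ln n)^{-16}\le E_n^{\rm lin}\le C\,n^{-p/2}\ln n$.*

**Theorem 2.** *Let $N\ge2$ and $p>0$. For every sequence $\{\alpha_k\}$ satisfying* (C1), *each of the inequalities*
$$E_n\ge \frac{c\,n^{-\min\{1/2,\,2p/3\}}}{(\ln n)^{16}},\qquad E_n^{\rm lin}\ge \frac{c\,n^{-\min\{1/2,\,p\}}}{(\ln n)^{16}}$$
*holds for infinitely many $n$. Conversely, the steps* (5) *with $s=\min\{1,4p/3\}$ give $E_n=O(n^{-\min\{1/2,2p/3\}}\ln n)$. With $s=\min\{1,2p\}$ and sufficiently large $\kappa$, they give $E_n^{\rm lin}=O(n^{-\min\{1/2,p\}})$.*

*Proof of Theorems 1 and 2.* Steps 1–3 establish the upper bounds under (5). Steps 4–6 construct the examples, and Step 7 deduces the lower bounds.

**Step 1.** *We compare $x_k$ with the iteration for constant parameters.*

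Condition (P) weakens as $p$ decreases, so in Steps 1 and 2 we may assume $p\le s$. Write $T=T_\lambda$ and $D=D_\lambda$, where $\lambda$ is the limit in (P). Let $\bar x_k$ be generated from $x_0$ with $\lambda_k\equiv\lambda$.

Lemma 1 gives $\|x_{k+1}-x^*\|\le(1-\tau\alpha_k)\|x_k-x^*\|+\tau\alpha_k$. Thus $x_k$, $T_kx_k$, $\bar x_k$ and $T\bar x_k$ lie in the unit ball about $x^*$, on which $\|F(\cdot)\|\le C$. In particular,
$$\|\bar x_{k+1}-\bar x_k\|\le(1-\tau\alpha_k)\|\bar x_k-\bar x_{k-1}\|+C|\alpha_k-\alpha_{k-1}|.$$
Lemma 3 and Lemma 2(ii), with $y=x^*$, yield
$$\|\bar x_{n+1}-\bar x_n\|\le C/n,\qquad\|\bar x_n-T\bar x_n\|\le Cn^{-s},\qquad\|D\bar x_n\|\le Cn^{-s/2}.\tag{6}$$

By Lemma 2,
$$\|x_{k+1}-x^*\|^2\le(1-\tau\alpha_k)\|x_k-x^*\|^2-c\,r(x_k)^2+C\alpha_k.$$
Put $\Pi_{k,n}=\prod_{j=k+1}^{n-1}(1-\tau\alpha_j)$. Since $\sum_{k<n}\tau\alpha_k\Pi_{k,n}\le1$, iteration gives
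$$\sum_{k<n}\Pi_{k,n}\,r(x_k)^2\le C.\tag{7}$$
Let $\varepsilon_k=\|T_kx_k-Tx_k\|$, so that $\varepsilon_k\le C(k+1)^{-p}r(x_k)$. The Cauchy–Schwarz inequality, (7) and Lemma 3 give
$$\|x_n-\bar x_n\|\le\sum_{k<n}\Pi_{k,n}\varepsilon_k\le C\Big(\sum_{k<n}\Pi_{k,n}(k+1)^{-2p}\Big)^{1/2}\le Cn^{s/2-p}.\tag{8}$$

**Step 2.** *We prove that $\|x_{n+1}-x_n\|\le Cn^{-p}\ln^2n$ and deduce the upper bound for $E_n$.*

Let $n$ be large. Put $M=n^s$, $\delta=n^{-p}\ge1/M$ and $\ell=\lceil4\ln M\rceil$. All indices in this step lie in $[n-3M/4,n+1]$. On this range $\Pi_{k,n+2}\ge c$, so (5) and (7) give
$$\alpha_k\le C/M,\qquad|\alpha_k-\alpha_{k-1}|\le C/M^2,\qquad\sum_k\varepsilon_k^2\le C\delta^2.\tag{9}$$

Fix an integer lag $1\le h\le\sqrt M/\ell^2$ and an integer $l\in[n-M/4,n+1]$. Put
$$m=\ell^2h^2\le M/\ell^2,\qquad\Delta_k=x_k-x_{k-h},\qquad g_k=\|Dx_k-Dx_{k-h}\|.$$
Lemmas 1 and 2 imply
$$\|\Delta_{k+1}\|\le(\|\Delta_k\|^2-g_k^2)^{1/2}+\varepsilon_k+\varepsilon_{k-h}+Ch/M^2.$$
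By (9), the last three terms have sum at most $C\ell h\delta$ over $l-m\le k<l$. They also bound the increase of $(\|\Delta_k\|^2+\sum_{i=l-m}^{k-1}g_i^2)^{1/2}$, by the triangle inequality in $\mathbb R^2$. Hence, for $l-m\le j\le l$,
$$\|\Delta_l\|\le\|\Delta_j\|+C\ell h\delta,\qquad\Big(\sum_{k=l-m}^{l-1}g_k^2\Big)^{1/2}\le\|\Delta_{l-m}\|+C\ell h\delta.\tag{10}$$

The components of $Dx$ sum to $x-Tx$, so $\|\Delta_{k+1}-\Delta_k\|\le\sqrt N g_k+C\delta$. Divide $[l-m,l)$ into $\ell^2h$ blocks of length $h$. By (10) and the Cauchy–Schwarz inequality, one block $[j-h,j)$ satisfies
$$\|\Delta_j-\Delta_{j-h}\|\le C\|\Delta_{l-m}\|/\ell+Ch\delta.$$
Now use $2\Delta_j=(x_j-x_{j-2h})+(\Delta_j-\Delta_{j-h})$. With $Q(l,h)=\|x_l-x_{l-h}\|/h$, we obtain
$$Q(l,h)\le Q(j,2h)+\frac C\ell Q(l-m,h)+C\ell\delta.\tag{11}$$

Define
$$G(h)=\max_{n-M/2\le l\le n+1}e^{-\ell(n+1-l)/M}Q(l,h).$$
The terms with $l<n-M/4$ are at most $2/M\le2\delta$. For the other terms, (11) applies, and the weight changes by a factor at most $e^{1/\ell}$ over $m$ indices. Absorbing the term $CG(h)/\ell$ gives
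$$G(h)\le(1+C/\ell)G(2h)+C\ell\delta.$$
Let $H$ be the least power of two exceeding $\sqrt M/\ell^2$. By (6) and (8),
$$G(H)\le C/M+C\delta\sqrt M/H\le C\ell^2\delta.$$
At most $\ell$ doublings lead from $1$ to $H$. Thus $\|x_{n+1}-x_n\|\le G(1)\le C\ell^2\delta$, and also $\|x_n-Tx_n\|\le C\ell^2\delta$.

Apply Lemma 2(ii), first with $y=x^*$ and then with $y=\bar x_n$. By (6) and (8),
$$r(x_n)\le C\ell\sqrt\delta,\qquad r(x_n)\le CM^{-1/2}+C\ell\delta M^{1/4}.$$
These estimates prove the upper bounds in Theorem 1(i) and (iii).

**Step 3.** *We prove the upper bound in Theorem 1(ii).*

The argument is modeled on the Cameron–Martin expansion [12]. For $Fx=\eta(x-u)$, the iteration is
$$x_{k+1}=\sigma_ku+(1-\sigma_k)T_kx_k,\qquad\sigma_k=\mu\eta\alpha_k\ge\tau\alpha_k.\tag{12}$$
The maps $T_k$ are linear and fix $x^*$. We may therefore take $x^*=0$, and then $\|u\|\le1$ and $\|x_k\|\le1$.

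Put $G_i=I-J^{A_i}_{\beta^i}$. For $|t|<1$, the resolvent identity gives
$$I-J^{A_i}_{(1+t)\beta^i}=(1+t)G_i(I+tG_i)^{-1}=G_i+\sum_{j\ge1}t^j(-G_i)^{j-1}(I-G_i)G_i.$$
Multiplying the factors, we get an absolutely convergent expansion near $\lambda$,
$$T_{\lambda'}=\sum_{\nu\in\mathbb N_0^{2N}}(\lambda'-\lambda)^\nu W_\nu,\qquad W_0=T.$$
Every nonconstant coefficient of the $i$-th factor is a map of norm at most one composed with $G_i$. Looking at the first factor with a nonconstant coefficient, we find $\|W_\nu x\|\le\|Dx\|/a$ for $\nu\ne0$.

Choose $c_1=c_1(N,a)\in(0,1)$ with $\sum_{\nu\ne0}c_1^{2|\nu|}\le a^2/2$, and put $V_\nu=c_1^{|\nu|}W_\nu$. Lemma 2(i) gives
$$\sum_\nu\|V_\nu x\|^2\le\|x\|^2-\tfrac12\|Dx\|^2.$$
For a finite word $\mathbf w$ in the letters $\nu$, let $V_{\mathbf w}$ be the corresponding product. The empty word gives $I$. Telescoping in the word length yields
$$\sum_{\mathbf w}\|DV_{\mathbf w}x\|^2\le2\|x\|^2.\tag{13}$$

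For large $k$, the squares of the coefficients of $T_k$ with respect to the $V_\nu$ have sum at most
$$\big(1-c_1^{-2}(k+1)^{-2p}\big)^{-2N}\le1+C_0(k+1)^{-2p},\qquad C_0=C_0(N,a).$$
Suppose that $p>s/2$, or that $p=s/2$ and $\kappa>C_0$. Then there is $k_1$, independent of the data, such that this sum is at most $1+\sigma_k<2$ for $k\ge k_1$.

Starting at $k_1$, expand $x_k$ by (12) in the vectors $V_{\mathbf w}x_{k_1}$ and $V_{\mathbf w}u$. Let $U_k$ be the sum of the squared coefficients. Each step adds one letter to every word and introduces the empty word, applied to $u$, with coefficient $\sigma_k$. Hence $U_{k_1}=1$ and
$$U_{k+1}\le(1-\sigma_k)^2(1+\sigma_k)U_k+\sigma_k^2\le(1-\sigma_k)U_k+\sigma_k^2.$$
Lemma 3 gives $U_n\le Cn^{-s}$. By (13) and the Cauchy–Schwarz inequality, $\|Dx_n\|^2\le4U_n$, as required.

**Step 4.** *We state three lower bounds and prove the first.*

From now on, $\{\alpha_k\}$ is any sequence satisfying (C1). In all examples,
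$$A_i=0\ \ (i\ge3),\qquad\beta_k^i=1,\qquad\gamma_k^2=\gamma+\delta_k,\qquad\gamma_k^i=\gamma\ \ (i\ne2),$$
where $\gamma=(a+b)/2$. We use (12) with $x_0=u$, $\|u\|\le2$ and $0\in\mathcal C$. Then $x^*=P_{\mathcal C}u$ and $R\le C$, so normalization costs only a constant.

The operators $A_1,A_2$ will be everywhere defined, monotone and $3$-Lipschitz. They are therefore maximal monotone, and
$$r(x)\ge\tfrac14\max_i\|A_ix\|.\tag{14}$$

Let $M_k$ be as in Lemma 6. Fix $K\ge1$, on which constants may now depend. Suppose that $M$ is large and that $t$ satisfies
$$M_t\le KM,\qquad\sum_{k=t}^{t+j-1}\sigma_k\le Kj/M\quad(j\ge1).\tag{15}$$
Put $\ell=\lceil\ln M\rceil$. The symbol $o(\cdot)$ refers to $M\to\infty$, uniformly in $t$ and $\delta$.

**Claim.** *In each case below there are an index $n\in[t,t+M/2]$, with $n-t$ depending only on $M$ and $\delta$, and an example such that $|\delta_k|\le\delta$ for $t\le k<n$, $\delta_k=0$ otherwise, and the stated bound holds.*

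(a) *For any $\delta\ge0$: $r(x_n)\ge cM^{-1/2}$, with linear operators.*

(b) *For $M^{-3/4}\ell^7\le\delta\le M^{-1/2}$: $r(x_n)\ge c\,\delta M^{1/4}\ell^{-8}$.*

(c) *For $M^{-1/2}\ell^{16}\le\delta\le\ell^{-30}$: $r(x_n)\ge c\sqrt\delta\,\ell^{-14}$, with linear operators.*

For orthonormal vectors $x,y$, define the skew map $W(x,y)z=\langle x,z\rangle y-\langle y,z\rangle x$. Let $e_0,\xi$ be orthonormal, let $\rho>0$ be small, and let $\Omega$ be skew with $\Omega e_0=0$. Consider
$$\tilde A_1=\rho W(e_0,\xi),\qquad\tilde A_2=-\tilde A_1-\Omega/\gamma,\qquad u=e_0-(1-\gamma)\rho\xi.\tag{16}$$
Denote the corresponding maps (2) and iterates by $\tilde T_k$ and $\tilde x_k$.

Identifying $e_0,\xi$ with $1,\mathrm i$, we see that the first factor sends $u$ to
$$\theta(e_0-\rho\xi)=(I+\tilde A_2)\theta e_0,\qquad\theta=\frac{1+(1-\gamma)^2\rho^2}{1+\rho^2}\in[1-\rho^2,1].$$
Consequently,
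$$\tilde T_ku=\theta(u+\delta_k\rho\xi).\tag{17}$$
Define $\theta_0=1$ and $\theta_{k+1}=\sigma_k+(1-\sigma_k)\theta\theta_k$. Induction gives
$$|1-\theta_k|\le\rho^2M_k.\tag{18}$$

For (a), take $\Omega=0$, $\delta_k=0$, $\rho=(2KM)^{-1/2}$ and $n=t$. Then $\tilde x_t=\theta_tu$ with $\theta_t\ge1/2$, and (14) gives $r(\tilde x_t)\ge\rho/8$.

**Step 5.** *We prove (b).*

We drive the linear system (16) so that it can enter a certain half-space only in its last $w$ steps. We then add nonlinear terms that vanish along the trajectory until it enters.

Take $w=\lceil\ell^2\sqrt M\rceil$, and choose $d$ in (4) so that $M\ell^{-3}\le P<2M\ell^{-3}$. Then $1\le d\le C\ell$ and
$$\Gamma\asymp\delta\sqrt M\ell^{-5}\le\ell^{-5},\qquad h\ge c\,\delta\sqrt M\ell^{-7},\qquad\rho\sqrt w=o(h),\qquad\delta\sqrt w\le1.\tag{19}$$
Work in the orthogonal sum $\mathcal H=\mathbb Re_0\oplus Z\oplus\mathbb Re_*$, with unit vectors $e_0,e_*$. Use (16) with the $\rho,\xi,\Omega$ of Lemma 5. Put $n=t+P$ and $\delta_k=\delta f(n-1-k)$ for $t\le k<n$.

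By (17), $\tilde x_k=\theta_ku+v_{k-t}$, where $v_l=0$ for $l\le0$ and
$$v_{l+1}=(1-\sigma_k)(\tilde T_kv_l+\theta\theta_k\delta_k\rho\xi),\qquad k=t+l.$$
For $t\le k\le n$ we have $M_k\le(K+1)M$, so (18) gives $\|v_l\|\le2\Gamma$. Also $\|\tilde A_i\|\le C\rho$, whence $\|\tilde T_k-e^\Omega\|\le C(\delta\rho+\rho^2)$. By (15) and (18), the errors in Lemma 5 have sum at most
$$C\Gamma(P/M+\Gamma+M\rho^2)\le C\Gamma\ell^{-3}=o(h).$$

Let $\zeta_k^1,\zeta_k^2$ be the two resolvent values computed in $\tilde T_k\tilde x_k$. They are orthogonal to $e_*$ and lie within $C\rho$ of $\tilde x_k$. Define
$$\psi(x)=\langle\xi,x-v_P\rangle+h/2.$$
Since $|\langle\xi,u\rangle|\le\rho=o(h)$, Lemma 5 gives
$$\psi(0)<0,\quad\psi(\zeta_k^i)<0\ \ (k\le n-w),\quad\psi(\zeta_k^i)\le2h\ \ (k<n),\quad\psi(\tilde x_n)=h/2+o(h).\tag{20}$$

Let $\omega=c_0/\sqrt w$, where $c_0\in(0,1)$ is a small constant. Put
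$$B_\pm x=\big(\omega\psi(x)\pm\langle e_*,x\rangle\big)_+(\omega\xi\pm e_*),\qquad A_1=\tilde A_1+B_+,\qquad A_2=\tilde A_2+B_-.$$
Each $B_\pm$ is the $2$-Lipschitz gradient of a convex function. By (20), $0\in\mathcal C$ and $x_k=\tilde x_k$ for $k\le n-w$.

For the last $w$ steps, apply Lemma 4 with $y=\tilde x_k$ and $\zeta^i=\zeta_k^i$. Writing $b^1=B_+\zeta_k^1$ and $b^2=B_-\zeta_k^2$, we have $q^1=b^1$ and $q^2=b^2+\gamma b^1$. Both have norm at most $C\omega h$. The comparison point in Lemma 4 differs from $\tilde T_k\tilde x_k$ by
$$\|\gamma b^1+(\gamma+\delta_k)b^2\|\le C\omega(\omega h+\delta h+\rho),$$
because the $e_*$-components have opposite signs and $|\psi(\zeta_k^1)-\psi(\zeta_k^2)|\le C\rho$. By (3) and (19),
$$\|x_n-\tilde x_n\|\le C\omega h\sqrt w+Cw\omega(\omega h+\delta h+\rho)\le Cc_0h,$$
with $C$ independent of $c_0$. Fix $c_0$ so small that $\psi(x_n)\ge h/4$.

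The $e_*$-components of $A_1x_n$ and $A_2x_n$ have absolute values $(\omega\psi(x_n)\pm\langle e_*,x_n\rangle)_+$. One of them is at least $\omega h/4$. Now (14) and (19) give (b).

**Step 6.** *We prove (c).*

We use resonant coefficients to move a state to higher frequencies, an idea familiar from wave equations with rough coefficients [13]. The standard tensor power trick then replaces the nonlinearity of Step 5.

Take $w=\lceil\ell^{28}/\delta\rceil$, and choose $d$ so that $\Gamma=2^{d+1}\pi\delta\in[\ell^{-3},2\ell^{-3})$. Then
$$1\le d\le C\ell,\qquad h\ge c\ell^{-5},\qquad\rho\asymp\delta\ell^{-28},\qquad P\asymp\ell^{25}\delta^{-2},\qquad\delta\sqrt w\le1.$$
For $1\le j\le m$, put
$$n_j=2^{m-j}\lceil\ell^3w/\delta\rceil,\qquad\rho_j=\pi/(2\delta n_j).$$
Here $m\ge2$ is the least even integer for which $n_1\ge\ell^{13}\sqrt M/\delta$. Set $n=t+\sum_jn_j+P$. The assumptions on $\delta$ imply
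$$\rho_1\le2\ell^{-13}M^{-1/2},\qquad\rho_m\le\rho\ell^{-3},\qquad n-t\le CM/\ell.\tag{21}$$

Let $X=\operatorname{span}(e_0,\dots,e_m)\oplus Z$, with orthonormal $e_j$. Put $e_{m+1}=\xi$ and $\rho_{m+1}=\rho$. Let $S_1$ and $S_0$ be the sums of $\rho_jW(e_{j-1},e_j)$ over the odd and the even $j\in[1,m+1]$, respectively. Define
$$\tilde A_1=S_1-(1+\delta/\gamma)S_0,\qquad\tilde A_2=S_0-S_1-\Omega/\gamma,$$
$$Q_k=-\gamma\tilde A_1-(\gamma+\delta_k)\tilde A_2=\delta_kS_1+(\delta-\delta_k)S_0+(1+\delta_k/\gamma)\Omega.$$

Starting at time $t$, run $m$ phases of lengths $n_1,\dots,n_m$, with $\delta_k=\delta$ in odd phases and $\delta_k=0$ in even phases. In the last $P$ steps, take $\delta_k=\delta f(n-1-k)$.

Define unit vectors by $y_0=e_0$ and $y_{k+1}=e^{Q_k}y_k$. For $k<t$ we have $Q_ke_0=0$, so $y_t=e_0$. Phase $j$ rotates $e_{j-1}$ to $e_j$ within their plane, and throughout that phase $\|\tilde A_iy_k\|\le C\rho_{j+1}$. Therefore
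$$\sum_{k=t}^{n-1}\big(\|\tilde A_1y_k\|^2+\|\tilde A_2y_k\|^2+\|Q_k^2y_k\|\big)\le C\Big(\sum_{j=1}^mn_j\rho_{j+1}^2+P\rho^2\Big)\le\frac{C\ell^3\rho}\delta\le C\ell^{-25}.\tag{22}$$

In the last $P$ steps, put $k=n-P+l$ and $v_l=y_k-e_m$. Then $v_0=0$ and
$$v_{l+1}=e^{Q_k}v_l+(e^{Q_k}-I)e_m.$$
Here $\|Q_k-\Omega\|\le C\delta\rho$ and $\|Q_ke_m-\delta_k\rho\xi\|\le2\delta\rho_m$. Thus $\|v_l\|\le C\Gamma$, and the errors in Lemma 5 have sum at most $C\Gamma(\Gamma+\rho_m/\rho+\rho)=o(h)$.

All earlier $y_k$ are orthogonal to $\xi$. Hence Lemma 5 gives $\|y_n-y_k\|\ge h$ for every $k\le n-w$. Also $\langle y_k,e_m\rangle\ge0$ and $\|y_n-e_m\|\le C\Gamma$. It follows that
$$|\langle y_k,y_n\rangle|\le1-h^2/2\qquad(k\le n-w).$$
Put $\nu=\ell^{12}$, $Y_k=y_k^{\otimes\nu}$ and $\chi_k=|\langle Y_k,Y_n\rangle|$. Then
$$\chi_k\le e^{-c\ell^2}\le M^{-2}\quad(k\le n-w),\qquad\sum_{k=t}^{n-1}\chi_k\le2w.\tag{23}$$

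Let $\mathcal H=X^{\otimes\nu}\oplus\mathbb Re_*$. For a skew map $S$ on $X$, let $S^\sharp$ be the sum of its actions on the $\nu$ tensor factors, with $S^\sharp e_*=0$. This map is skew, $Y_{k+1}=e^{Q_k^\sharp}Y_k$, and
$$\|S^\sharp Y_k\|\le\nu\|Sy_k\|,\qquad\|(S^\sharp)^2Y_k\|\le\nu\|S^2y_k\|+\nu^2\|Sy_k\|^2.$$
With $\omega=c_0/\sqrt w$ and a new small constant $c_0$, define
$$B_\pm x=\langle\omega Y_n\pm e_*,x\rangle(\omega Y_n\pm e_*),\qquad A_1=\tilde A_1^\sharp+B_+,\qquad A_2=\tilde A_2^\sharp+B_-,\qquad u=Y_0.$$
The operators $A_1,A_2$ are linear and monotone, with norms at most $C\nu\rho+2\le3$.

Lemma 4 with $y=\zeta^1=\zeta^2=Y_k$, together with Taylor's formula, gives
$$\|T_kx_k-Y_{k+1}\|\le(\|x_k-Y_k\|^2+q_k)^{1/2}+g_k,$$
where
$$q_k=C\nu^2\sum_{i=1}^2\|\tilde A_iy_k\|^2+C\omega^2\chi_k^2,\qquad g_k=\tfrac12\|(Q_k^\sharp)^2Y_k\|+C\omega(\omega+\delta)\chi_k.$$

For $k<t$ we have $Y_k=Y_{k+1}=u$. By (21) and (23), $q_k\le q:=C/(\ell^2M)$ and $g_k\le g:=CM^{-2}$ for these $k$. Since $\|x_{k+1}-u\|=|1-\sigma_k|\,\|T_kx_k-u\|$, induction gives
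$$\|x_t-u\|\le(qM_t)^{1/2}+gM_t=o(1).$$

For $t\le k<n$, the averaging with $u$ in (12) adds at most $2\sigma_k$ to the error. Combining (3), (15) and (21)–(23), we obtain
$$\|x_n-Y_n\|\le o(1)+C(\omega\sqrt w+\omega^2w+\omega\delta w)\le o(1)+Cc_0.$$
Fix $c_0$ so that the right side is at most $1/2$ for large $M$. Then
$$\langle e_*,A_1x_n-A_2x_n\rangle=2\omega\langle Y_n,x_n\rangle\ge\omega.$$
By (14), $r(x_n)\ge\omega/8\ge c\sqrt\delta\,\ell^{-14}$. This proves the Claim.

**Step 7.** *We deduce the lower bounds in both theorems.*

For every $0<\delta\le\ell^{-30}$, the Claim supplies an example with
$$r(x_n)\ge c\,\ell^{-16}\max\big\{M^{-1/2},\ \min\{\delta M^{1/4},\sqrt\delta\}\big\}.\tag{24}$$
Indeed, (a) covers the first term, and it covers the second when $\delta<M^{-3/4}\ell^7$. For $M^{-1/2}<\delta<M^{-1/2}\ell^{16}$, use (b) with amplitude $M^{-1/2}$. The remaining ranges are those of (b) and (c).

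Assume (5). Given a large $n$, take $M=n^s$ and $\delta=n^{-p}$. Lemma 3 gives $M_t\le Ct^s$, so (15) holds with a fixed $K$ for every $t\in[n/2,n]$. We can therefore choose $t$ so that the construction ends at $n$. Condition (P) holds, since $\gamma\pm\delta\in[a,b]$ and $\delta\le(k+1)^{-p}$ for $k<n$. Now (24), (a) and (c) give all the lower bounds in Theorem 1.

For Theorem 2, take a large $t$ from Lemma 6, and put $M=M_t\le t$, $K=1$ and $\delta=(2t)^{-p}$. Then $t\le n\le3t/2$, and (P) again holds. Since
$$\delta^{2/3}=(M^{-1/2})^{1/3}(\delta M^{1/4})^{2/3}\le\sqrt\delta,$$
the maximum in (24) is at least $\max\{t^{-1/2},\delta^{2/3}\}$. This proves the bound for $E_n$.

For linear operators, (a) always gives $ct^{-1/2}$. It also gives $c\delta\ell^{-16}$ when $\delta<M^{-1/2}\ell^{16}$, and (c) gives at least this much otherwise. This proves the bound for $E_n^{\rm lin}$. The converse statements follow from Theorem 1. ∎

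## 4. Numerical Results

The values in this section are computed from Theorems 1 and 2. No computer experiment is involved.

**Example 1.** Table 1 compares the steps (5) for $s=1$ with the best steps satisfying (C1). An entry $\phi$ denotes the worst-case order $n^{-\phi}$, up to logarithmic factors.

Table 1. Residual exponents under condition (P).

| $p$ | 1/4 | 2/5 | 3/5 | 2/3 | 3/4 | 1 |
|---|---|---|---|---|---|---|
| $E_n$, $s=1$ | 1/8 | 1/5 | 7/20 | 5/12 | 1/2 | 1/2 |
| $E_n$, best steps | 1/6 | 4/15 | 2/5 | 4/9 | 1/2 | 1/2 |
| $E_n^{\rm lin}$, $s=1$ | 1/8 | 1/5 | 1/2 | 1/2 | 1/2 | 1/2 |
| $E_n^{\rm lin}$, best steps | 1/4 | 2/5 | 1/2 | 1/2 | 1/2 | 1/2 |

**Example 2.** After a shift of the index, the second experiment in [1] uses
$$\beta_k^i=\sqrt{2i+1},\qquad\gamma_k^i=\sum_{j=1}^{k+2}\frac{(-1)^{j+1}}{2j-1}\in\Big[\frac23,\frac{13}{15}\Big].$$
These relaxation parameters have infinite total variation. However, $|\gamma_k^i-\pi/4|\le1/(2k+5)$, so (P) holds with $p=1$. If the step sizes of that experiment are replaced by (5) with $s=1$, Theorem 1 gives $r(x_n)\le CRn^{-1/2}$ for all maximal monotone operators with a common zero.

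**Remark 1.**

- The lower bounds use only two nonzero operators and vary only one relaxation parameter.
- The examples depend on $n$. Those of Step 5 are piecewise affine and have dimension $O(\ln n)$.
- The powers of the logarithm have not been optimized. For $p=s/2$ and small $\kappa$, the exponent of $E_n^{\rm lin}$ is not determined here. Theorem 2 does not depend on that case.

## 5. Conclusion

For the method of [1], with $N\ge2$ and parameters satisfying (P), we have established the following.

- The best worst-case residual exponent over all step sizes satisfying (C1) is $\min\{1/2,2p/3\}$. The threshold for keeping the exponent of constant parameters is $p=3/4$.
- For linear operators and $Fx=\eta(x-u)$, the best exponent is $\min\{1/2,p\}$, and the threshold is $p=1/2$.
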